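# Estimating non-Gaussian Causal Effects in One Third of the Dimension Under the *k*-Triangle-Faithfulness Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Spirtes and Zhang (2014) used the $k$-Triangle-Faithfulness Assumption to estimate linear Gaussian causal effects uniformly consistently, allowing the answer "can't tell". Wang and Spirtes (2022) extended the assumption to smooth nonparametric models. We ask how much protection it gives against the curse of dimensionality. Consider Lipschitz densities on a large number $d$ of variables, and estimators that must answer at sparse faithful models where the effect is identified. We show that the best uniform accuracy for the mean of a variable after a manipulation is $n^{-12/(d+O(1))}$. Knowing the entire causal order, in place of the assumption, gives only $n^{-4/(d+O(1))}$. The assumption therefore divides the effective dimension by three. If its inequality is imposed on all edges, an exponent independent of $d$ is attainable.

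## 1 Introduction

Robins et al. (2003) proved that the Causal Markov and Faithfulness Assumptions do not support uniformly consistent causal inference when the time order is unknown, even without hidden common causes. Kalisch and Bühlmann (2007) obtained uniform consistency in linear Gaussian models from Strong Faithfulness, which excludes weak edges. The $k$-Triangle-Faithfulness Assumption of Spirtes and Zhang (2014) permits weak edges and constrains only edges that lie in triangles.

Wang and Spirtes (2022) extended this approach to smooth distributions. They argue that an overlooked edge must be weak, but give no rate for the resulting error. The closest quantitative work we know is Zhao (2026), who bounds the length of honest confidence intervals under $k$-Triangle-Faithfulness in linear Gaussian models with one or two weak edges.

Nonparametric models have a further difficulty. A variable can depend on many others through a rapidly oscillating function that no low-dimensional test detects. Measured variables that look like pure noise can then bias a causal estimate, although the visible graph is sparse. Does a condition on triangles limit this bias?

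We show that it does, and find by how much. Require an estimator to answer at faithful models in which the effect is identified and Markov blankets have at most $b$ members. Require its answers to have error at most $n^{-\gamma}$ uniformly over all models satisfying the assumptions, sparse or not. For $b\ge4$ and $d\ge 22b+39$ we prove the following bounds, up to logarithmic factors in the error.

| Assumption | Attainable $\gamma$ | Upper limit on $\gamma$ |
|---|---|---|
| Known causal order (worst case), no faithfulness | $4/(d+4)$ | $4/(d-1)$ |
| $k$-Triangle-Faithfulness, unknown order | $12/(d+2b+9)$ | $12/(d+2)$ |
| $k$-Faithfulness on all edges, unknown order | $1/(2b+4)$ | not studied |

The middle row is the main result. The first row adapts the rate of Robins et al. (2009) for covariate adjustment to this setting, and is included for comparison.

The factor three arises as follows. We construct an estimator whose bias contains only terms with errors in two *adjacent* mechanisms. A common parent of adjacent variables completes a triangle, so these mechanisms can share few relevant arguments. In the worst case each gets half of the variables, and its undetectable error is about $n^{-4/d}$. Linking the two halves smoothly costs a third factor of the same size.

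Our tests use the multiscale chi-square method of Ingster (2000); see also Arias-Castro et al. (2018) and, for testing in weak norms, Tang and Yang (2023). Our bias correction is related to multiply robust estimation (Molina et al., 2017; Bhattacharya et al., 2022). The lower bound combines random perturbations, as in Robins et al. (2009), with a non-identifiability pattern of Tian and Pearl (2002), realized here without hidden variables.

## 2 The Basic Assumptions

### 2.1 DAGs, smoothness and manipulations

Let $\mathbf V$ be a causally sufficient set of $d$ variables with values in $[0,1]$. A **causal model** is a pair $M=\langle P,G\rangle$ in which $P$ satisfies the Markov condition for the DAG $G$. We write $p_F$ for the marginal density of $F\subseteq\mathbf V$. The **mechanism** of $i$ is $p_{(i)}=p(v_i\mid v_{Pa(i)})$, and $p_{(F)}=\prod_{i\in F}p_{(i)}$.

The **Markov blanket** $Mb(i)$ is the set of neighbors of $i$ in the moral graph. A DAG is **$b$-sparse** if all its Markov blankets have at most $b$ members. We use three standard facts (Verma and Pearl, 1990; Lauritzen, 1996; Spirtes et al., 2000).

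* Two DAGs are Markov equivalent exactly when their adjacencies and unshielded colliders agree. Their moral graphs then agree too.
* Two vertices are non-adjacent exactly when some set d-separates them. For an unshielded triple $\langle X,Z,Y\rangle$, a set that d-separates $X$ and $Y$ contains $Z$ exactly when $Z$ is a non-collider.
* Under the Markov condition, both d-separation and separation in the moral graph imply conditional independence.

**Smoothness and Positivity Assumption:** For given $L>0$ and $0<T<1$, the distribution lies in the class $\mathcal P$ of densities with $p\ge T$ and $|p(v)-p(v')|\le L\|v-v'\|_1$.

This implies the TV smoothness and non-zero density assumptions of Wang and Spirtes, with other constants. Unlike TV smoothness, it also requires a conditional density to be smooth in the response.

Fix $I\subseteq\mathbf V$ and a Lipschitz function $f$. The causal effect to be estimated is

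$$\theta(P,G)=\int f(v)\prod_{i\notin I}p_{(i)}(v)\,dv .$$

For $I=\{X\}$ and $f(v)=y\,\nu(x)$, this is the mean of $Y$ when $X$ is manipulated to have density $\nu$. If $P$ is Markov to $G$, passing to a DAG with additional edges changes neither the mechanisms nor $\theta$.

Throughout, $d$ is fixed as $n\to\infty$. Constants $C,c>0$ may depend on $d,b,k,L,T,f$. A function is **regular** if its supremum norm and Lipschitz constant are at most such a $C$. Sums, products and partial integrals preserve regularity, as does division by a regular function bounded below by $c$. In particular, marginals, mechanisms and their reciprocals are regular. Norms are taken with respect to Lebesgue measure.

### 2.2 Edge strength and *k*-Triangle-Faithfulness

For $\mathbf W\subseteq\mathbf V\setminus\{X,Y\}$ define

$$\Delta_P(X,Y\mid\mathbf W)=\max_{\mathbf w,x_1,x_2}\|p_{Y\mid\mathbf w,x_1}-p_{Y\mid\mathbf w,x_2}\|_1 .$$

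The **edge strength** of Wang and Spirtes is $e(X\to Y)=\Delta_P(X,Y\mid Pa(Y)\setminus\{X\})$.

***k*-Triangle-Faithfulness Assumption:** Whenever $X\to Y$ forms a triangle with $Z$,

$$\Delta_P(X,Y\mid\mathbf W)\ge k\,e(X\to Y). \tag{1}$$

Here $\mathbf W$ ranges over the sets containing $Z$ if $Z$ is a collider on $\langle X,Z,Y\rangle$, and over the sets omitting $Z$ otherwise.

This is the weakest, "max-max", version of the assumption (Wang, 2023). The 2021 preprint of Wang and Spirtes has minima on the left side. The choice does not affect our results: the upper bound needs only (1), and the lower bound uses DAGs without triangles.

We compare three classes of models with $P\in\mathcal P$, for a fixed $k>0$:

* $\Phi^{\triangle}$: the models satisfying $k$-Triangle-Faithfulness;
* $\Phi^{\rm all}$: those satisfying (1) for every edge and every $\mathbf W$;
* $\Phi^{\prec}$: those whose DAG respects a given total order $\prec$.

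### 2.3 Estimators that may answer "can't tell"

An estimator has **accuracy** $r_n$ over $\Phi$ if

$$\lim_{n\to\infty}\ \sup_{M\in\Phi}P_M^n\big(\text{it returns a number }\hat\theta\text{ with }|\hat\theta-\theta(M)|>r_n\big)=0 .$$

An estimator that never answers meets this requirement, so a second one is needed. Call $\langle P,G\rangle$ **simple** if $P$ is faithful to $G$, the graph $G$ is $b$-sparse, and $\theta(P,G')$ is the same for all $G'$ Markov equivalent to $G$. An estimator is **informative** over $\Phi$ if, at each simple model in $\Phi$, it returns a number with probability tending to one.

## 3 The Nonparametric Rate

We first construct an informative estimator attaining the exponents in the table, and then prove the limits on them.

Take a sample of size $3n$, split into three equal parts. This change of sample size affects only constants. Put

$$\ell=\log n,\qquad \eta_m=\ell\,n^{-1/(m+2)},\qquad\delta=\eta_{2b+2}.$$

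For nonempty $F\subseteq\mathbf V$ put

$$D_F=\max(|F|,4b+6),\qquad\rho_F=n^{-2/(D_F+4)},\qquad J_F=\lfloor\log_2(1/\rho_F)\rfloor .$$

For $S\subseteq F$ with $|S|\le2b+1$ and an integer $0\le s\le J_F$, define a **grid** $\Pi=\Pi(F,S,s)$ on $[0,1]^F$. It cuts each coordinate in $F\setminus S$ into $2^s$ equal intervals and each coordinate in $S$ into $2^{2J_F-s}$. Let $K_\Pi$ be its number of boxes, and let $E_\Pi$ denote averaging over boxes.

**Fit-and-Check Algorithm**

1. From the first part of the sample, compute for each nonempty $F$ the histogram $\hat p_F$ with $\lceil n^{1/(|F|+2)}\rceil$ bins per coordinate. Look for a $b$-sparse DAG $H$ and a distribution $Q\in\mathcal P$ Markov to $H$ such that:
   * $\|q_F-\hat p_F\|_\infty\le\eta_{|F|}$ for every $F$;
   * $\Delta_Q(X,Y\mid\mathbf W)\ge1/\ell$ whenever $X$ and $Y$ are d-connected given $\mathbf W$ in $H$.

   If there is no such pair, return "can't tell". Otherwise choose one by a fixed rule based on the bin counts.

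2. For every grid $\Pi=\Pi(F,S,s)$, compute the histograms $\hat p'_\Pi,\hat p''_\Pi$ of the second and third parts, and
$$\Gamma_\Pi=\int(\hat p'_\Pi-E_\Pi q_F)(\hat p''_\Pi-E_\Pi q_F).$$
If some $\Gamma_\Pi>2\ell^2(\sqrt{K_\Pi}/n+\delta^2)$, return "can't tell".

3. Let $\mathcal G$ be the set of DAGs that have a subgraph Markov equivalent to $H$. For $G'\in\mathcal G$, let $\hat\theta_{G'}$ be the average over the second part of the regular function $\psi_{Q,G'}$ constructed in Lemma 3.4. If two of these averages differ by more than $\delta$, return "can't tell". Otherwise return any one of them.

The algorithm does not use $k$. When an order $\prec$ is given, we let $\mathcal G$ consist only of the complete DAG with that order.

Write $u_F=p_F-q_F$, with $u_\emptyset=0$, and $\mu_\Pi=\|E_\Pi u_F\|_2^2$.

**Lemma 3.1.** *With probability tending to one uniformly over $P\in\mathcal P$, we have $\|\hat p_F-p_F\|_\infty\le\eta_{|F|}$ for all $F$, and, if Step 1 finds a pair,*

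$$|\Gamma_\Pi-\mu_\Pi|\le\frac{\mu_\Pi}2+\frac{2\ell^2\sqrt{K_\Pi}}{n},\qquad|\hat\theta_{G'}-\mathbb E_P\psi_{Q,G'}|\le\frac{\ell}{\sqrt n}\tag{2}$$

*for all grids $\Pi$ and all $G'\in\mathcal G$.*

*Proof.* The histogram $\hat p_F$ has bias and pointwise standard deviation at most $Cn^{-1/(|F|+2)}$. By Bernstein's inequality, each of its at most $Cn$ bins violates the stated bound with probability at most $2e^{-c\ell^2}$, for large $n$.

Now condition on the first part of the sample. The histograms $\hat p'_\Pi,\hat p''_\Pi$ are independent, have mean $E_\Pi p_F$, and lie in a space of dimension $K_\Pi$. Since $p\le C$, their common covariance operator $\Sigma$ has norm at most $C/n$. Thus $\Gamma_\Pi$ has mean $\mu_\Pi$ and variance

$$2\langle E_\Pi u_F,\Sigma E_\Pi u_F\rangle+\operatorname{tr}\Sigma^2\le C(\mu_\Pi/n+K_\Pi/n^2).$$

There are at most $C\ell$ grids. By Chebyshev's inequality, with probability at least $1-C/\ell$ they all satisfy

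$$|\Gamma_\Pi-\mu_\Pi|\le\ell\big(\sqrt{\mu_\Pi/n}+\sqrt{K_\Pi}/n\big).$$

The first part of (2) follows from $\ell\sqrt{\mu/n}\le\mu/2+\ell^2/(2n)$. The second is Chebyshev's inequality for finitely many bounded functions. ∎

In Sections 3.1 and 3.2 we work on the event of Lemma 3.1, with $n$ large. Except in the proof of informativeness, the required size of $n$ does not depend on the model. If Step 1 finds a pair, then $\|u_F\|_\infty\le2\eta_{|F|}$, so

$$|\Delta_P(X,Y\mid\mathbf W)-\Delta_Q(X,Y\mid\mathbf W)|\le C\eta_{|\mathbf W|+2}\le C\eta_d.\tag{3}$$

### 3.1 The inference of structure

The first lemma is a quantitative form of the argument of Zhang and Spirtes (2008) and Spirtes and Zhang (2014).

**Lemma 3.2.** *Let $\langle P,G\rangle\in\Phi^\triangle$. If Step 1 finds $(Q,H)$, then $G$ has a subgraph $H'$ Markov equivalent to $H$. In particular, $G\in\mathcal G$ and $Q$ is Markov to $G$.*

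*Proof.* By (3), $\Delta_P\ge1/(2\ell)$ at every d-connection of $H$, and $\Delta_P\le C\eta_d$ at every d-separation. Vertices adjacent in $H$ are therefore dependent under $P$ given every set, so they are adjacent in $G$. Let $H'$ be the subgraph of $G$ with the adjacencies of $H$.

Suppose an unshielded triple $\langle X,Z,Y\rangle$ of $H$ is a collider in exactly one of $H$ and $G$. By symmetry, assume $Y$ is not an ancestor of $X$ in $G$. Then $\mathbf W_1=Pa_G(Y)\setminus\{X\}$ contains $Z$ exactly when $Z$ is a non-collider in $G$, that is, a collider in $H$. Hence $X$ and $Y$ are d-connected given $\mathbf W_1$ in $H$, and $\Delta_P(X,Y\mid\mathbf W_1)\ge1/(2\ell)$. The Markov condition forces $X\to Y$ to be in $G$, and its strength is at least $1/(2\ell)$.

Let $\mathbf W_0$ d-separate $X$ and $Y$ in $H$. It contains $Z$ exactly when $Z$ is a collider in $G$. So (1) applies and gives

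$$k/(2\ell)\le\Delta_P(X,Y\mid\mathbf W_0)\le C\eta_d,$$

which is false for large $n$. Thus $H$ and $H'$ have the same unshielded colliders. ∎

The true graph may still be dense. The next lemma uses the triangle assumption again, to show that adjacent mechanisms have almost disjoint arguments.

**Lemma 3.3.** *In the setting of Lemma 3.2, let $i\to j$ be an edge of $G$ and $F=\{i\}\cup Pa_G(i)$. There is a set $F'$ with*

$$\{j\}\cup Pa_{H'}(j)\subseteq F'\subseteq\{j\}\cup Pa_G(j)$$

*such that $|F\cap F'|\le2b+1$ and $\|p_{(j)}-p(v_j\mid v_{F'\setminus\{j\}})\|_1\le C\delta$.*

*Proof.* For any $\mathbf U\subseteq Pa_G(j)$, the density $p(v_j\mid v_{Pa_G(j)\setminus\mathbf U})$ is a mixture of $p_{(j)}$ over values of $\mathbf U$. Changing these values one coordinate at a time gives

$$\|p_{(j)}-p(v_j\mid v_{Pa_G(j)\setminus\mathbf U})\|_1\le\sum_{U\in\mathbf U}e(U\to j).\tag{4}$$

Let $B=(Mb_H(i)\cup Mb_H(j))\setminus\{i,j\}$, so $|B|\le2b$. Let $\mathbf U$ be the set of common parents of $i$ and $j$ in $G$ that lie outside $B$.

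For $U\in\mathbf U$, the set $B$ separates $U$ from $j$ in the moral graph of $H$. Hence $\Delta_Q(U,j\mid B)=0$. In $G$, the triple $\langle U,i,j\rangle$ is a triangle in which $i$ is a non-collider, and $i\notin B$. By (1) and (3), $k\,e(U\to j)\le C\delta$.

Take $F'=(\{j\}\cup Pa_G(j))\setminus\mathbf U$. Then $F\cap F'\subseteq B\cup\{i\}$. Also $Pa_{H'}(j)\subseteq B\cup\{i\}$ is disjoint from $\mathbf U$. The norm bound is (4). ∎

### 3.2 The inference of causal effects

We now construct a function whose mean equals the causal effect exactly, provided no two misspecified mechanisms are adjacent.

**Lemma 3.4.** *Let $Q\in\mathcal P$ be Markov to a DAG $G$. There is a regular function $\psi_{Q,G}$ with the following property. For every $P\in\mathcal P$ Markov to $G$, putting $a_i=p_{(i)}-q_{(i)}$,*

$$\theta(P,G)-\mathbb E_P\psi_{Q,G}=\sum_{i\to j\text{ in }G}\int g_{ij}\,a_i\,a_j\tag{5}$$

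*for some regular functions $g_{ij}$, which may depend on $P$.*

*Proof.* For $A\subseteq\mathbf V$ let $t_A=\prod_{i\in A}a_i\prod_{i\notin A}q_{(i)}$. Expanding products gives

$$p=\sum_At_A,\qquad\theta(P,G)=\sum_{A\cap I=\emptyset}\int\frac{f}{q_{(I)}}\,t_A .$$

Call $A$ *edgeless* if no two of its members are adjacent in $G$. We construct linear operators $R_i$, depending only on $Q$ and $G$, such that

$$R_it_A=\mathbf 1[i\notin A]\,t_A\quad\text{for all edgeless }A.\tag{6}$$

For a set $B$, let $R_B$ be the composition of the $R_i$, $i\in B$, in a fixed order, with $R_\emptyset=\mathrm{Id}$. Then (6) gives $R_Bt_A=\mathbf 1[A\cap B=\emptyset]\,t_A$ for edgeless $A$.

Proceed in reverse causal order. Let $B$ be the set of children of $i$, so that $R_B$ is already defined. Set

$$O_it=q_{(i)}\,q_{(B)}\int\frac{t}{q_{(B)}}\,dv_i,\qquad R_i=\mathrm{Id}-R_B+O_iR_B .$$

If an edgeless $A$ meets $B$, then $i\notin A$ and $R_Bt_A=0$, so $R_it_A=t_A$. If $A$ misses $B$, then $R_it_A=O_it_A$. In that case the only factor of $t_A/q_{(B)}$ that depends on $v_i$ is the factor of $i$. It integrates to $0$ if $i\in A$ and to $1$ otherwise. This proves (6).

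The adjoint of $O_i$ is

$$O_i^*g=\frac1{q_{(B)}}\int g\,q_{(i)}\,q_{(B)}\,dv_i ,$$

which preserves regularity. By induction so does each $R_i^*$. Thus $\psi_{Q,G}=R_I^*(f/q_{(I)})$ is regular. By (6), the edgeless terms cancel in

$$\theta(P,G)-\mathbb E_P\psi_{Q,G}=\sum_A\int\Big(\mathbf 1[A\cap I=\emptyset]\frac f{q_{(I)}}-\psi_{Q,G}\Big)t_A .$$

Every other $A$ contains an edge $i\to j$, so its integrand is $a_ia_j$ times a regular function. Choose one edge for each such $A$ and collect terms. ∎

Step 2 controls products of this kind.

**Lemma 3.5.** *Suppose Steps 1 and 2 are passed. If $g$ is regular and $|F\cap F'|\le2b+1$, then*

$$\Big|\int g\,u_F\,u_{F'}\Big|\le C\ell^3\big(n^{-12/(d+2b+9)}+\delta\big).$$

*Proof.* We may assume $1\le|F|\le|F'|$. Passing Step 2 and (2) give, for every grid,

$$\sqrt{\mu_\Pi}\le3\ell\big(K_\Pi^{1/4}n^{-1/2}+\delta\big).\tag{7}$$

By definition, $\rho_{F}^{-D_F/4}n^{-1/2}=\rho_F$, and likewise for $F'$. Apply (7) to $\Pi(F',\emptyset,J_{F'})$. Averaging over this grid changes $u_{F'}$ by at most $C\rho_{F'}$, so

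$$\|u_{F'}\|_2\le C\ell(\rho_{F'}+\delta).\tag{8}$$

Write $S=F\cap F'$, and abbreviate $J_F,D_F,\rho_F$ to $J,D,\rho$. Let $E_s$ average over dyadic cubes of side $2^{-s}$ in the coordinates $F\setminus S$ only, and put $E_{-1}=0$. Since $D-2|S|\ge4$, the grid $\Pi=\Pi(F,S,s)$ satisfies

$$\log_2K_\Pi=s|F|+2(J-s)|S|\le JD-4(J-s).$$

Hence $K_\Pi^{1/4}n^{-1/2}\le2^{s-J}\rho\le2^{s+1}\rho^2$. Also $\|E_su_F-E_\Pi u_F\|_\infty\le C2^{s-2J}\le C2^s\rho^2$. By (7),

$$\|E_su_F\|_2\le C\ell(2^s\rho^2+\delta).\tag{9}$$

The function $u_{F'}$ does not depend on the coordinates $F\setminus S$. Therefore

$$\int g\,u_Fu_{F'}=\sum_{s=0}^J\int(E_sg-E_{s-1}g)(E_su_F)\,u_{F'}+\int(g-E_Jg)(u_F-E_Ju_F)\,u_{F'} .$$

Regularity gives $\|E_sg-E_{s-1}g\|_\infty\le C2^{-s}$, and bounds each of the two differences in the last integral by $C\rho$. By the Cauchy–Schwarz inequality, (8) and (9), the total has absolute value at most

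$$C\ell^2(\rho_F^2+\delta)\cdot\ell(\rho_{F'}+\delta)\le C\ell^3(\rho_F^2\rho_{F'}+\delta).$$

If $|F|<4b+6$, then $\rho_F^2=n^{-2/(2b+5)}\le\delta$. Otherwise put $x=|F|+4$ and $y=|F'|+4$, so that $\rho_F^2\rho_{F'}=n^{-4/x-2/y}$. Since $x\le y$ and $x+y\le d+2b+9$,

$$\frac4x+\frac2y\ge\frac3x+\frac3y\ge\frac{12}{x+y}\ge\frac{12}{d+2b+9}.\qquad∎$$

**Theorem 3.6.** *For every $I$ and Lipschitz $f$, the Fit-and-Check Algorithm is informative and has accuracy $(\log n)^5n^{-\gamma}$, where:*

*(a) over $\Phi^\triangle$, $\ \gamma=\min\{12/(d+2b+9),\,1/(2b+4)\}$;*

*(b) over $\Phi^\prec$, $\ \gamma=\min\{4/(d+4),\,1/(2b+4)\}$;*

*(c) over $\Phi^{\rm all}$, $\ \gamma=1/(2b+4)$.*

*Proof.* Suppose a number $\hat\theta$ is returned. In case (b), replace $G$ by the complete DAG for $\prec$. In the other cases, apply Lemma 3.2. Either way, $G\in\mathcal G$ and $Q$ is Markov to $G$. By Step 3 and (2),

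$$|\hat\theta-\mathbb E_P\psi_{Q,G}|\le\delta+\ell/\sqrt n .$$

It therefore suffices to bound each integral in (5) by $C\ell^4n^{-\gamma}$. With $F=\{i\}\cup Pa_G(i)$, the identity $q_F=q_{(i)}q_{F\setminus\{i\}}$ gives

$$a_i=\frac{u_F-q_{(i)}u_{F\setminus\{i\}}}{p_{F\setminus\{i\}}}.\tag{10}$$

*(a)* Take $F'$ from Lemma 3.3. At a cost of $C\delta$, replace $a_j$ by $a_j'=p(v_j\mid v_{F'\setminus\{j\}})-q_{(j)}$. The set $F'\setminus\{j\}$ contains $Pa_{H'}(j)$ and no descendant of $j$, so $q_{F'}=q_{(j)}q_{F'\setminus\{j\}}$. Hence

$$a_j'=\frac{u_{F'}-q_{(j)}u_{F'\setminus\{j\}}}{p_{F'\setminus\{j\}}}.$$

Together with (10), this writes $\int g_{ij}a_ia'_j$ as a sum of four integrals covered by Lemma 3.5.

*(b)* The bound (8) holds for every nonempty set. With (10) it gives $\|a_i\|_2\le C\ell(\rho_{\mathbf V}+\delta)$ for every $i$. Apply the Cauchy–Schwarz inequality and $\rho_{\mathbf V}^2\le n^{-4/(d+4)}+\delta$.

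*(c)* For $U\in Pa_G(j)\setminus Pa_{H'}(j)$ we have $\Delta_Q(U,j\mid Pa_{H'}(j))=0$. So (1) and (3) give $e(U\to j)\le C\delta$. Moreover, $\|p(v_j\mid v_{Pa_{H'}(j)})-q_{(j)}\|_\infty\le C\eta_{b+1}\le C\delta$. By (4), $\|a_j\|_1\le C\delta$.

*Informativeness.* Fix a simple model $\langle P,G\rangle$. By faithfulness, $\Delta_P$ has a positive minimum over the finitely many d-connections of $G$. For large $n$, the pair $(P,G)$ itself satisfies Step 1, so some $(Q,H)$ is found.

By (3), $H$ and $G$ have the same d-separations between pairs of vertices once $n$ is large. They are therefore Markov equivalent. Both $P$ and $Q$ factor along $H$, with factors involving at most $b+1$ variables. Hence $\|p-q\|_\infty\le C\delta$. This gives $\mu_\Pi\le C\delta^2$, and Step 2 is passed by (2).

Step 3 is automatic in case (b). In the other cases, each $G'\in\mathcal G$ contains a DAG Markov equivalent to $G$, so $\theta(P,G')=\theta(P,G)$. By (5) and (2), every $\hat\theta_{G'}$ is within $C\delta^2+\ell/\sqrt n\le\delta/2$ of this value. So Step 3 is passed. ∎

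### 3.3 Lower bounds in the inference of causal effects

Write $\tilde t=2t-1$. Let $M_0=\langle P_0,G_0\rangle$ have the edges

$$X\to Z\leftarrow X',\qquad Z\to Y\leftarrow W,$$

and $d-5$ isolated variables. All variables without parents are uniform, and

$$p_0(z\mid x,x')=1+\varepsilon\tilde z(\tilde x+\tilde x'),\qquad p_0(y\mid z,w)=1+\varepsilon\tilde y(\tilde z+\tilde w+\tilde z\tilde w).$$

Fix $0<\varepsilon\le1/4$ so small that $p_0\ge(1+T)/2$ and $p_0$ is $L/2$-Lipschitz.

**Lemma 3.7.** *For $b\ge4$, the model $M_0$ is simple.*

*Proof.* The graph is 4-sparse and is alone in its Markov equivalence class. To check faithfulness we may ignore the isolated variables. The two displayed conditional densities are also the marginals of $(X,X',Z)$ and $(Z,W,Y)$, and

$$p_0(x,x',w,y)=1+\varepsilon\tilde y\tilde w+\tfrac{\varepsilon^2}{3}\tilde y(\tilde x+\tilde x')(1+\tilde w).$$

Every marginal is affine in each of $x,x',w,y$, so integrating out one of these equals fixing it at $1/2$. By continuity, a dependence persists when any of these variables is added to the conditioning set. Up to exchanging $X$ and $X'$, only the d-connections below remain.

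A function $c_{00}+c_{10}\tilde s+c_{01}\tilde t+c_{11}\tilde s\tilde t$ factors only if its determinant $c_{00}c_{11}-c_{10}c_{01}$ is zero.

| Pair | Given | Determinant |
|---|---|---|
| $(X,Z)$, $(Z,Y)$, $(W,Y)$ | $\emptyset$ | $\varepsilon$ |
| $(X,Y)$ | $\emptyset$ | $\varepsilon^2/3$ |
| $(W,Y)$ | $Z$ | $\varepsilon(1+\tilde z)$ |
| $(X,X')$ | $Z$ | $-\varepsilon^2\tilde z^2$ |
| $(X,X')$ | $Y$ | $-\varepsilon^4\tilde y^2/9$ |
| $(Z,W)$ | $Y$ | $\varepsilon\tilde y(1-\varepsilon\tilde y)$ |
| $(X,W)$ | $Y$ | $\varepsilon^2\tilde y(1-\varepsilon\tilde y)/3$ |

None vanishes identically. ∎

We perturb $M_0$ using blocks of $m$ isolated variables. Put $h=1/\lceil n^{2/(m+4)}\rceil$ and $\tau=\kappa h$, where $\kappa>0$ is a small constant. Let $\omega(t)=\prod_{l=1}^m\cos(\pi t_l/2)$ on $[-1,1]^m$, and $\omega=0$ elsewhere. A **key** on a block is a random function

$$\alpha(\mathbf u)=\sum_{\mathbf c\in\{0,\dots,1/h\}^m}\sigma_{\mathbf c}\,\omega(\mathbf u/h-\mathbf c),$$

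with independent fair signs $\sigma_{\mathbf c}$. A key is bounded by $2^m$, is $C/h$-Lipschitz, and has a symmetric distribution. Since $\cos^2+\sin^2=1$, we have $\mathbb E\,\alpha(\mathbf u)^2=1$ for every $\mathbf u$. Each sign affects a region of volume at most $(2h)^m$.

Each construction below uses at most twelve independent keys, whose signs we collect in $\sigma$. It adds perturbations $a_i$ to some mechanisms of $M_0$. Each $a_i$ integrates to zero in $v_i$, and equals $\tau$ times a polynomial of degree at most two in the keys, with regular coefficients. Thus $|a_i|\le C\tau$ and $a_i$ is $C\kappa$-Lipschitz. For small $\kappa$, the resulting models $M_\sigma$ have densities $p_\sigma\in\mathcal P$.

**Lemma 3.8.** *Suppose $\mathbb E_\sigma p_\sigma=p_0$ and $|\mathbb E_\sigma\theta(M_\sigma)-\theta(M_0)|=c_0\tau^t$, where $c_0>0$ is constant and $m>2(t-1)$. Let an estimator have accuracy $r_n$ over a class containing $M_0$ and all $M_\sigma$, and answer at $M_0$ with probability tending to one. If $\kappa$ is small enough, then $r_n\ge c_0\tau^t/4$ for all large $n$.*

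*Proof.* For an independent copy $\sigma'$ of $\sigma$, put

$$\Lambda=\int\frac{(p_\sigma-p_0)(p_{\sigma'}-p_0)}{p_0}.$$

Then $\mathbb E\Lambda=0$. There are at most $Ch^{-m}$ signs, and changing one changes $\Lambda$ by at most $C\tau^2h^m$. A centered function of independent variables with bounded differences $c_l$ satisfies $\mathbb Ee^{\lambda\Lambda}\le\exp(\lambda^2\sum c_l^2/8)$ (McDiarmid, 1989). For $\bar P=\mathbb E_\sigma P_\sigma^n$, it follows that

$$1+\chi^2(\bar P,P_0^n)=\mathbb E(1+\Lambda)^n\le\mathbb Ee^{n\Lambda}\le\exp(Cn^2\tau^4h^m)\le\exp(C\kappa^4).$$

For small $\kappa$, the total variation distance between $\bar P$ and $P_0^n$ is at most $1/4$.

Changing one sign changes $\theta(M_\sigma)$ by at most $C\tau h^m$. By the Efron–Stein inequality, its variance is at most $C\tau^2h^m=o(\tau^{2t})$. Hence $|\theta(M_\sigma)-\theta(M_0)|\ge c_0\tau^t/2$ for all but a vanishing fraction of $\sigma$.

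Consider the event that the estimator returns a number within $r_n$ of $\theta(M_0)$. Its probability tends to one under $P_0^n$, so it is at least $3/4-o(1)$ under $\bar P$. If $r_n<c_0\tau^t/4$, this event implies an error greater than $r_n$ for all but a vanishing fraction of $\sigma$. Accuracy rules this out for all large $n$. ∎

**Theorem 3.9.** *Let $d\ge28$, and manipulate $X$ to a non-uniform Lipschitz density $\nu$. Consider an estimator that answers at $M_0$ with probability tending to one. For all large $n$:*

*(a) if it estimates the mean of $Y$ with accuracy $r_n$ over the triangle-free models in $\Phi^\triangle$, then $r_n\ge c\,n^{-12/(d+2)}$;*

*(b) if it estimates the mean of $Y$ with accuracy $r_n$ over $\Phi^\prec$, where $\prec$ ends with $X',W,X,Z,Y$, then $r_n\ge c\,n^{-4/(d-1)}$;*

*(c) if it estimates the mean of $Z$ with accuracy $r_n$ over the triangle-free models in $\Phi^\triangle$, then $r_n\ge c\,n^{-24/(d+3)}$.*

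*Proof.* Put $\varphi(x)=\nu(x)-1$, so that $\int\varphi=0$ and $\int\nu\varphi=\|\varphi\|_2^2>0$. We use $\int_0^1\tilde t^2dt=1/3$ and $\int_0^1t\,\tilde t\,dt=1/6$.

*(a)* Take disjoint blocks $\mathbf U_1,\mathbf U_2$ of size $m=\lfloor(d-5)/2\rfloor$. Let $\alpha$ be a key on $\mathbf U_1$, and let $\beta,\xi$ be keys on $\mathbf U_2$. Set

$$a_X=\tau\alpha\varphi,\qquad a_W=\tau(\alpha\beta+\xi)\tilde w,\qquad a_Z=\tau(\beta-\tau\xi\varphi)\tilde z .$$

The added edges go from $\mathbf U_1$ to $X,W$, and from $\mathbf U_2$ to $W,Z$. Since $W$ is adjacent to neither $X$ nor $Z$, the graph has no triangle.

Each perturbation has mean zero over $\sigma$, and so do $a_Xa_W$ and $a_Xa_Z$. The remaining products satisfy

$$\mathbb E_\sigma a_Wa_Z=-\tau^3\varphi\tilde w\tilde z,\qquad\mathbb E_\sigma a_Xa_Wa_Z=\tau^3\varphi\tilde w\tilde z .$$

These cancel in the joint density, so $\mathbb E_\sigma p_\sigma=p_0$. Manipulating $X$ removes $a_X$ and leaves the first term uncancelled:

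$$\mathbb E_\sigma\theta(M_\sigma)-\theta(M_0)=-\tau^3\|\varphi\|_2^2\int y\,\tilde w\tilde z\,p_0(y\mid z,w)\,dy\,dz\,dw=-\frac{\varepsilon\|\varphi\|_2^2}{54}\tau^3 .$$

Apply Lemma 3.8 with $t=3$. The exponent is $6/(m+4)\le12/(d+2)$.

*(b)* Take one block of size $m=d-5$, one key $\alpha$, and

$$a_X=\tau\alpha\varphi,\qquad a_Z=\tau\alpha\tilde z-\tau^2\varphi\tilde z .$$

The graph respects $\prec$. Since $\mathbb E_\sigma a_X=0$ and $\mathbb E_\sigma(a_Z+a_Xa_Z)=0$, we have $\mathbb E_\sigma p_\sigma=p_0$. The mean shift in the effect is $-\varepsilon\|\varphi\|_2^2\tau^2/18$. Lemma 3.8 with $t=2$ gives the exponent $4/(d-1)$.

*(c)* Take two isolated variables $S_1,S_2$ and three disjoint blocks of size $m=\lfloor(d-7)/3\rfloor$ from the others. Put $e_1(s)=\cos2\pi s$ and $e_2(s)=\sin2\pi s$. For $i,j\in\{1,2\}$, let $\alpha_{ij},\xi_{ij},\beta_{ij}$ be keys on the first, second and third blocks. Set

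$$a_X=\tau\varphi\sum_{i,j}\alpha_{ij}e_i(s_1),\qquad a_{S_2}=\tau\sum_{i,j}\alpha_{ij}\xi_{ij}e_j(s_2),$$

$$a_{S_1}=\tau\sum_{i,j}\xi_{ij}\beta_{ij}e_i(s_1),\qquad a_Z=\tau\tilde z\sum_{i,j}\beta_{ij}e_j(s_2)-\tau^4\varphi\tilde z .$$

Adding $S_1\to X$ and $S_2\to Z$ to $G_0$ gives a forest. The three blocks point to the non-adjacent pairs $\{X,S_2\}$, $\{S_2,S_1\}$ and $\{S_1,Z\}$. So there is no triangle.

Consider the four perturbations without the deterministic term $-\tau^4\varphi\tilde z$. The product of any nonempty proper subset is linear in one of the three families of keys, and so has mean zero. The product of all four has mean

$$\tau^4\varphi\tilde z\sum_{i,j}e_i(s_1)^2e_j(s_2)^2=\tau^4\varphi\tilde z .$$

This cancels the deterministic term, giving $\mathbb E_\sigma p_\sigma=p_0$. After the manipulation only the deterministic term survives in the mean, and the shift is $-\|\varphi\|_2^2\tau^4/6$. As $m\ge7$, Lemma 3.8 applies with $t=4$. The exponent is $8/(m+4)\le24/(d+3)$. ∎

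By Lemma 3.7, Theorem 3.9 applies to every informative estimator when $b\ge4$. When $d\ge22b+39$, the minima in Theorem 3.6(a) and (b) are attained by their first terms. This proves the bounds tabulated in the Introduction.

## 4 Discussion

Write the optimal exponent as $4/(4+d_{\rm eff})$. For $b\ge4$ and $d\ge22b+39$, we have shown that a known causal order gives $d-5\le d_{\rm eff}\le d$ in the worst case, while $k$-Triangle-Faithfulness gives

$$\frac{d-10}{3}\le d_{\rm eff}\le\frac{d+2b-3}{3}$$

for every $k>0$. With many measured variables, the assumption is thus worth more than knowledge of the causal order. Restricting inequality (1) to triangles also has a cost. By Theorems 3.6(c) and 3.9(c), it loses a dimension-free exponent even for the effect along one strong, identifiably oriented edge.

Several questions remain. We have determined the effective dimension only up to an additive term depending on $b$. For the single edge in Theorem 3.9(c), our bounds place the leading constant between 12 and 24. We have not treated manipulations to a single value, or $d$ growing with $n$, and the algorithm is not computationally efficient. Finally, our triangle-free constructions contain many four-cycles. It is open whether a corresponding assumption on triangles and four-cycles gives an exponent independent of $d$.
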